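\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\D{{\mathcal D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\risk}{\mathrm{risk}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{The Price of Survival Bias: Minimax Exponents for Estimating\\ the Replication Rate of Significant Gaussian Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Catalogs of genome-wide association studies (GWAS) list the statistics that passed a significance threshold. We ask how well $N$ such statistics determine the average true power of the listed findings, that is, their expected replication rate. The statistics are independent and Gaussian with unit variance, and their means are arbitrary.

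Under one-sided selection, we prove that the minimax error is $N^{-\kappa+o(1)}$, and we express $\kappa$ through complete elliptic integrals. Numerically, $\kappa\approx0.113$. Under two-sided selection, that is, for chi-square tests with one degree of freedom, the exponent depends on the chi-square threshold. It is $1/4$ if the threshold is much smaller than $\log N$, and $\kappa$ if it is much larger. In a Bonferroni screening of $p$ locations with $N=p^{o(1)}$ expected discoveries, the exponent remains $\kappa$ even when all non-significant statistics are released. We also find the exponents for replications of any fixed relative size that have a fixed power against borderline effects. The proofs rest on an explicit solution of a free boundary problem in the complex plane.
\end{abstract}

\section{Introduction}

A case-control GWAS tests a $2\times2$ table at each of $p$ genomic locations. In the usual idealization, the tests produce independent scores
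\begin{equation}\label{eq:model}
X(i)\sim \mathrm N(\mu(i),1),\qquad X(i)^2\sim\chi^2_1(\mu(i)^2),\qquad i=1,\dots,p.
\end{equation}
The locations where $|X(i)|$ exceeds a threshold $c\approx\sqrt{2\log p}$ are entered in a catalog. Gao \cite{gao} showed that the power of this screening has a phase transition. Signals with $\mu(i)^2=2r\log p$ are found with probability tending to one if $r>1$, and to zero if $r<1$.

Gao then compared the transition with a catalog of breast cancer associations. Nearly all the reported effects fell in the region of high power. He cautioned that survival bias invalidates this comparison, since the same data selected the associations and estimated their effects. He conjectured that an independent replication would confirm it nonetheless \cite[Section 4.3]{gao}.

The model alone cannot decide such a conjecture. Suppose that there are $p^{1-\beta}$ signals, with $(1-\sqrt{1-\beta})^2<r<1$. The catalog then has about $p^{1-\beta-(1-\sqrt r)^2}$ entries, and the true power of every entry tends to zero. So the question is one of inference. \emph{How accurately can the true power of reported findings be learned without repeating the study?} The same question is central to the assessment of published research in other sciences \cite{simonsohn,brunner,hung}.

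\subsection{Relationship with the truncated normal model}

For a reported location, define the \emph{overshoot} and the \emph{margin} by
\begin{equation}\label{eq:margin}
Z(i)=|X(i)|-c,\qquad m(i)=\mathrm{sign}(X(i))\,\mu(i)-c.
\end{equation}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Given the set of reported locations and their signs, the overshoots are independent, and $Z(i)$ has density $f_{m(i)}$, where
\begin{equation}\label{eq:trunc}
f_m(z)=\phi(z-m)/\Phi(m),\qquad z>0.
\end{equation}
One-sided selection, in which $X(i)$ is reported if $X(i)>c$, leads to the same densities with $m(i)=\mu(i)-c$.

\subsection{The replication rate}

An identical study reproduces a finding, with the same sign, with probability $\Phi(m(i))$. More generally, a study with $t$ times the sample size and threshold $\sqrt t\,c-d$ does so with probability $\psi(m(i))$, where
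\[
\psi(m)=\Phi(\sqrt t\,m+d).
\]
Thus $\Phi(d)$ is the power of the replication against an effect that lies exactly on the original threshold. For a catalog with $N$ entries, our target is
\begin{equation}\label{eq:target}
\Pi=\frac1N\sum_{i\text{ reported}}\psi(m(i)).
\end{equation}
For $t=1$ and $d=0$, the conjecture above amounts to saying that $\Pi$ is close to one.

\subsection{Contributions}

First, we show that $\Pi$ can be estimated from the catalog at a polynomial rate, with no assumption on the effects, and we determine the best exponent $\kappa(t)$ in model \eqref{eq:trunc}. This is Theorem \ref{thm:main}, our main result.

Second, we find a transition in the chi-square model (Theorem \ref{thm:two}). The best exponent is $1/(2+2t)$ if $c^2\ll\log N$. It drops to the strictly smaller value $\kappa(t)$ if $c^2\gg\log N$.

Third, we show that releasing all $p$ statistics of a Bonferroni screening does not improve the exponent when $N=p^{o(1)}$ (Theorem \ref{thm:gwas}).

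Section \ref{sec:setup} defines the risks. Sections \ref{sec:main} and \ref{sec:chisq} state the results, and Section \ref{sec:disc} covers related work and limitations. Appendix \ref{app:tools} lists the analytic tools that we use, and Appendix \ref{app:proofs} contains the proofs.

\section{Statistical risks and the asymptotic regime}\label{sec:setup}

Throughout, $t>0$ and $d\in\R$ are fixed, and $N\to\infty$. We study three minimax risks of the form $\inf_{\widehat\Pi}\sup\E|\widehat\Pi-\Pi|$. Each infimum runs over all estimators.

\emph{One-sided catalogs.} We observe independent $Z(i)\sim f_{m(i)}$, $i=1,\dots,N$. The supremum is over $m\in\R^N$. The risk is denoted by $\risk^{(1)}(N)$, and does not depend on the threshold.

\emph{Two-sided catalogs.} We observe $N$ independent variables, the $i$-th having the law of $X(i)$ given $|X(i)|>c$. The margins are defined by \eqref{eq:margin}, and the supremum is over $\mu\in\R^N$. The risk is denoted by $\risk^{(2)}(N,c)$.

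\emph{Complete screenings.} We observe all $p$ scores in \eqref{eq:model}. The threshold is Bonferroni's, so $2\Phi(-c)=\alpha/p$ for a fixed $\alpha\in(0,1)$. The target $\Pi$ is the average of $\psi(m(i))$ over $\widehat S=\{i:|X(i)|>c\}$, and is zero if $\widehat S$ is empty. The supremum is over all $\mu\in\R^p$ with $\E|\widehat S|\ge N$, where $N<p$. The risk is denoted by $\risk^{\rm all}(N,p)$.

\section{The exact exponent in the truncated normal model}\label{sec:main}

For $\lambda\in\C\setminus[1,\infty)$, the complete elliptic integrals are
\[
K(\lambda)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-\lambda\sin^2\theta}},\qquad
E(\lambda)=\int_0^{\pi/2}\sqrt{1-\lambda\sin^2\theta}\,d\theta .
\]

\begin{proposition}\label{prop:kappa}
For every $t>0$, the equation
\begin{equation}\label{eq:saddle}
(1+t)\{K(\lambda)-E(\lambda)\}=\mathrm i\,E(1-\lambda)
\end{equation}
has exactly one solution $\lambda_t$ with $\im\lambda_t>0$. Integrating along the straight segment, put
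\begin{equation}\label{eq:kappa}
\kappa(t)=\frac2{\pi^2}\left[\im\int_0^{\lambda_t}\frac{E(u)E(1-u)}{1-u}\,du+(1+t)\re\big(\{K(\lambda_t)-E(\lambda_t)\}^2\big)\right].
\end{equation}
Then $0<\kappa(t)<\min\{1/4,\ 2/(\pi^2t)\}$, and $t\kappa(t)\to2/\pi^2$ as $t\to\infty$. In particular, $\kappa(t)<1/(2+2t)$.
\end{proposition}

\begin{theorem}\label{thm:main}
For fixed $t>0$ and $d\in\R$,
\[
\risk^{(1)}(N)=N^{-\kappa(t)+o(1)}.
\]
The rate is attained by an average $\widehat\Pi=N^{-1}\sum_i g_N(Z(i))$, where
\begin{equation}\label{eq:g}
\sup_{m\in\R}\Big|\int_0^\infty g_Nf_m-\psi(m)\Big|\le N^{-\kappa(t)+o(1)},\qquad \|g_N\|_\infty\le N^{1/2-\kappa(t)+o(1)}.
\end{equation}
\end{theorem}

Proposition \ref{prop:kappa} is proved in Appendix \ref{app:saddle}, and Theorem \ref{thm:main} in Appendices \ref{app:upper} and \ref{app:lower}. By \eqref{eq:g} and Hoeffding's inequality, there are also confidence intervals for $\Pi$, of any fixed level and of length $N^{-\kappa(t)+o(1)}$, that are valid for all effects.

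\begin{remark}
Numerical evaluation of \eqref{eq:kappa} gives $\lambda_1\approx-0.15+\mathrm i$ and $\kappa(1)\approx0.113$. These decimals are not used in any proof. For comparison, actually replicating $n$ randomly chosen entries estimates $\Pi$ with error $O(n^{-1/2})$. On the scale of exponents, about $N^{0.23}$ replications therefore match the best worst-case accuracy of any reanalysis of all $N$ entries.
\end{remark}

\section{A phase transition in the chi-square model}\label{sec:chisq}

\subsection{Lenient and stringent thresholds}

Under two-sided selection, a finding with the correct sign has margin at least $-c$. The threshold therefore limits how misleading a catalog can be.

\begin{theorem}\label{thm:two}
Fix $t>0$ and $d\in\R$. Then $\sup_{c\ge0}\risk^{(2)}(N,c)\le N^{-\kappa(t)+o(1)}$. Moreover, for thresholds $c=c_N\ge0$,
\[
\risk^{(2)}(N,c)=
\begin{cases}
N^{-1/(2+2t)+o(1)}&\text{if }c^2/\log N\to0,\\
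N^{-\kappa(t)+o(1)}&\text{if }c^2/\log N\to\infty.
\end{cases}
\]
The upper bounds are attained by estimators that use only the chi-square statistics $X(i)^2$.
\end{theorem}

The first case includes a growing collection of findings that are significant at the two-sided $5\%$ level. For exact replications, its rate is $N^{-1/4+o(1)}$. Theorem \ref{thm:two} is proved in Appendix \ref{app:two}.

\subsection{Complete summary statistics in GWAS}

One might hope to avoid the slow rate by publishing the non-significant statistics as well. When discoveries are rare, this does not help.

\begin{theorem}\label{thm:gwas}
Fix $t>0$, $d\in\R$ and $\alpha\in(0,1)$. Uniformly in $p>N$, we have $\risk^{\rm all}(N,p)\le N^{-\kappa(t)+o(1)}$, and this bound is attained using only the significant chi-square statistics.

Conversely, for each $\varepsilon>0$ there are $\delta>0$ and $N_0$ such that
\[
\risk^{\rm all}(N,p)\ge N^{-\kappa(t)-\varepsilon}\qquad\text{whenever }N_0\le N\le p^{\delta}.
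\]
In particular, $\risk^{\rm all}(N,p)=N^{-\kappa(t)+o(1)}$ if $\log N=o(\log p)$.
\end{theorem}

The reason is that the null statistics swamp the signals a short distance below the threshold. The proof is in Appendix \ref{app:gwas}.

\begin{remark}
Let $t=1$ and $d=0$. The expected number of discoveries with the wrong sign is at most $\alpha/2$. For every other discovery, $\psi(m(i))$ is within $\alpha/(2p)$ of the power of the chi-square test. So the average chi-square power of the discoveries differs from $\Pi$ by $O(1/N)$ in mean, and Theorem \ref{thm:gwas} applies to it too.
\end{remark}

\section{Discussions}\label{sec:disc}

The support recovery boundaries of \cite{gao}, and the sharper Gaussian results of Abraham, Castillo and Roquain \cite{acr}, describe power when the signal sizes are given. Our problem runs in the opposite direction, from the discoveries back to their power.

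Truncated models of this type go back at least to Hedges \cite{hedges}. In genetics, conditioning on significance underlies corrections for the winner's curse \cite{zollner,palmer}; see also \cite{jiang} on predicting reproducibility. The closest work in its aim is the $z$-curve method of Brunner and Schimmack \cite{brunner}, which estimates mean power after selection by fitting a mixture of truncated normals. It was preceded by the $p$-curve \cite{simonsohn}. Andrews and Kasy \cite{ak} study identification under selective publication, and Vu and Faridani \cite{vu} study replication probabilities in their model. Hung and Fithian \cite{hung} assess replicability by selective inference. Ignatiadis and Wager \cite{iw} construct bias-aware intervals for empirical Bayes estimands, and Brennan, Vinayak and Jamieson \cite{brennan} bound the number of large effects from a complete pilot study. We know of no earlier determination of the minimax exponent for $\Pi$ from significant results alone.

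Without truncation, polynomial rates for very smooth functionals in Gaussian deconvolution are known \cite{bc}. The first case of Theorem \ref{thm:two} combines that kind of Fourier argument with an uncertainty principle. Pairing linear estimators with two-point lower bounds follows Donoho and Liu \cite{dl}, and Polyanskiy and Wu \cite{pw}, who also use complex analysis to evaluate such bounds. The function $\Omega$ below was found by the hodograph method of seepage theory \cite{pk}.

Several questions remain. When $c^2$ is comparable to $\log N$, as for $N=p^{1-\beta}$ with $\beta$ fixed, we have not found the exact two-sided exponent. Theorem \ref{thm:gwas} shows only that the exponent for complete screenings is at least $\kappa(t)$ and tends to $\kappa(t)$ as $\beta\to1$. We have not treated dependence or more than one degree of freedom. Finally, our rates concern the worst case and ignore factors $N^{o(1)}$. They do not say whether Gao's conjecture holds for the data that he examined.

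\appendix
\section{A review of analytic tools}\label{app:tools}

\emph{H\"ormander's estimate} \cite[Theorem 4.4.2]{hormander}. If $\varphi$ is subharmonic on $\C$ and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial v=f$ has a solution with
\[
\int|v|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|f|^2e^{-\varphi}.
\]

\emph{Nazarov's inequality} \cite{nazarov}, in a special case. There is an absolute constant $C$ such that, if $f\in L^2(\R)$ has spectrum in $[-a,a]$, then $\|f\|_2\le Ce^{Cac}\|f1_{\{|\cdot|>c\}}\|_2$.

\emph{The normal distribution function.} Integrating $\phi$ along horizontal rays shows that, for real $u$ and $v$,
\begin{equation}\label{eq:Phi}
|\Phi(u+\mathrm iv)|\le e^{v^2/2}\Phi(u),\qquad |1-\Phi(u+\mathrm iv)|\le e^{v^2/2}\{1-\Phi(u)\}.
\end{equation}
Also, $\Phi(w)\sim-\phi(w)/w$ as $|w|\to\infty$, uniformly in $|\arg(-w)|\le2\pi/3$.

\emph{Le Cam's two-point argument.} Suppose that two priors each give mass $1-o(1)$ to the parameter set, and that the total variation distance between the two laws of the data tends to zero. Suppose that $\Pi=\theta_\pm+O_\P(N^{-1/2})$ under them, with $|\theta_+-\theta_-|\gg N^{-1/2}$. Then the minimax risk is eventually at least $|\theta_+-\theta_-|/10$.

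\section{Proofs}\label{app:proofs}

We write
\[
L=\log N,\qquad\sigma=\sqrt{2L},\qquad\gamma=\sqrt2/\pi,\qquad T=\Phi\psi,\qquad\kappa=\kappa(t).
\]
Complex numbers are written $\zeta=x+\mathrm iy$, and $x_\pm=\max(\pm x,0)$. Constants $C$ do not depend on $N$ or $p$. By \eqref{eq:Phi} and the Gaussian tail bound,
\begin{equation}\label{eq:T}
|T(\sigma\zeta)|\le N^{(1+t)y^2-x_-^2}\ \text{ for all }\zeta,\qquad
|T(\sigma\zeta)|\le N^{(1+t)(y^2-x^2)}e^{C\sqrt L|x|}\ \text{ for }x\le0.
\end{equation}

\subsection{The free boundary problem}

If $|g|\le N^{1/2}$, the entire function $\int_0^\infty g(z)\phi(z-\sigma\zeta)\,dz$ is at most $N^{1/2+y^2-x_-^2}$ in modulus. On the real line, its bias is measured against $\Phi(\sigma x)$, which is roughly $N^{-x_-^2}$. The following function links these two exponents. It drives both the upper and the lower bound.

\begin{lemma}\label{lem:Omega}
There are a continuous subharmonic function $\Omega$ on $\C$, even in $y$, and a curve $\Gamma$ with the following properties. The curve is the graph of a smooth function on $(0,\infty)$ that decreases from $\infty$ to $1/\sqrt2$. Let $\D$ be the set of points with $y>0$ that have $x\le0$ or lie below $\Gamma$. Put $U=\Omega+x^2-y^2$.
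\begin{enumerate}
\item[(a)] $\Omega=-x_-^2$ on $\R$, and $\Omega=1/2+y^2$ on and above $\Gamma$. In $\D$ we have $\Omega=\re W$, where $W$ is holomorphic in $\D$ and continuous up to the boundary.
\item[(b)] On $\{y\ge0\}$, $\Omega$ is $C^1$ and $|\nabla\Omega|\le C(1+|\zeta|)$. There, $\Omega$ and $U$ are nondecreasing in $x$ and in $y$, and $U$ is convex in $x$. Also $U_x>0$ in $\D$, $U_y>0$ on $\R$, and $\nabla U(0)=(0,2\gamma)$.
\item[(c)] $y^2-x_-^2\le\Omega\le1/2+y^2-x_-^2$. Equivalently, $x_+^2\le U\le1/2+x_+^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a conformal map.} For $\im\lambda>0$, put $A(\lambda)=K(\lambda)-E(\lambda)$ and $B(\lambda)=E(1-\lambda)$. On the real line, take limits from above. Legendre's differentiation formulas give
\begin{equation}\label{eq:deriv}
A'(\lambda)=\frac{E(\lambda)}{2(1-\lambda)},\qquad B'(\lambda)=\frac{(K-E)(1-\lambda)}{2(1-\lambda)}.
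\end{equation}
The defining integral shows that $\re E>0$, $\re B>0$ and $\im B\ge0$ on the closed upper half-plane. For $\lambda>1$, substitute $s=\lambda\sin^2\theta$ and split the integrals at $s=1$. This gives
\begin{equation}\label{eq:jump}
\re A(\lambda)=\frac12\int_0^1\frac{\sqrt s\,ds}{\sqrt{(1-s)(\lambda-s)}},\qquad
\im A(\lambda)=B(\lambda),\qquad \im E(\lambda)=(K-E)(1-\lambda).
\end{equation}
By conjugation, for $\lambda<0$ we get $\im B(\lambda)=-A(\lambda)$ and $\im(K-E)(1-\lambda)=-E(\lambda)$.

The map $\zeta=\gamma A(\lambda)$ sends $(-\infty,1)$ increasingly onto $\R$, with $0\mapsto0$. As $\lambda$ runs over $(1,\infty)$, \eqref{eq:jump} shows that $x$ decreases from $\infty$ to $0$ while $y$ increases from $\gamma\pi/2=1/\sqrt2$ to $\infty$. This curve is $\Gamma$. We also have the standard asymptotics $A(\lambda)=-\frac12\log(1-\lambda)+O(1)$ at $1$, and $-A(\lambda)\sim E(\lambda)\sim\sqrt{-\lambda}$ at $\infty$. By the argument principle, the map is a conformal bijection from the upper half-plane onto $\D$.

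\emph{Step 2: definition and boundary values.} Set
\[
W(\gamma A(\lambda))=-\mathrm i\gamma^2\int_0^\lambda\frac{E(u)E(1-u)}{1-u}\,du,\qquad\Omega=\re W.
\]
By \eqref{eq:deriv}, $W'=-2\mathrm i\gamma B$. Hence
\begin{equation}\label{eq:grad}
\Omega_x=2\gamma\im B\ge0,\qquad\Omega_y=2\gamma\re B>0.
\end{equation}
On the real line, $\Omega_x=0$ for $x>0$ and $\Omega_x=-2x$ for $x<0$. So $\Omega=-x_-^2$ there. On $\Gamma$, \eqref{eq:jump} gives $\nabla\Omega=(0,2y)$, so $\Omega-y^2$ is constant. As $\lambda\downarrow1$, the singularity of the integrand at $u=1$ gives $\Omega\to\gamma^2\pi E(1)E(0)=1$, while $y^2\to1/2$. The constant is therefore $1/2$.

Extend $\Omega$ by $1/2+y^2$ above $\Gamma$, and then evenly in $y$. The extension is $C^1$ across $\Gamma$. Its distributional Laplacian consists of the density $2$ above $\Gamma$ and in the mirror region, and the line density $2\Omega_y>0$ on $\R$. So it is subharmonic. The gradient bound holds because $|B|\le C(1+|A|)$.

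\emph{Step 3: monotonicity and convexity.} In $\D$,
\[
U_x=2\gamma(\im B+\re A),\qquad U_y=2\gamma(\re B-\im A).
\]
As functions of $\lambda$, both are harmonic, bounded below near $1$, and $O(|\lambda|^{1/2})$ at infinity. By Step 1, their boundary values are nonnegative and not identically zero. By the Phragm\'en--Lindel\"of principle, both are positive. The claims about $\nabla U$ on $\R$ follow from \eqref{eq:grad} and $B(0)=1$.

Next, $U_{xx}=2+2\im\{(K-E)(1-\lambda)/E(\lambda)\}$. The imaginary part is harmonic, and it is bounded by the asymptotics in Step 1. Its boundary values on $(-\infty,0)$, $(0,1)$ and $(1,\infty)$ are $-1$, $0$ and $-(\im E)^2/|E|^2$. Hence $U_{xx}\ge0$ in $\D$. Above $\Gamma$ we have $U=1/2+x^2$, so (b) follows.

Finally, $U(x,y)\ge U(x,0)=x_+^2$. For $x>0$, moving upward to $\Gamma$ shows that $U\le1/2+x^2$. For $x\le0$, we get $U(x,y)\le U(0,y)\le1/2$. This proves (c).
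\end{proof}

\subsection{Proof of Proposition \ref{prop:kappa}}\label{app:saddle}

Let
\[
S=\Omega+(1+t)(x^2-y^2)=U+t(x^2-y^2).
\]
This function is strongly convex in $x$. In the quadrant $\{x<0,\ y>0\}$ it is harmonic, hence strongly concave in $y$. So it has a unique saddle point $\zeta_*=x_*+\mathrm iy_*$ on the closed quadrant. Since $S_y>0$ on $\R$, we have $y_*>0$. Since $S_x(0,y_*)>0$, we have $x_*<0$.

Thus $\zeta_*$ is a critical point of $W(\zeta)+(1+t)\zeta^2$. In terms of $\lambda$, the critical point equation is \eqref{eq:saddle}. Any critical point in $\D$ satisfies $-2tx=U_x>0$, so it lies in the quadrant and equals $\zeta_*$. Formula \eqref{eq:kappa} says that $\kappa=S(\zeta_*)$. Convexity gives
\begin{equation}\label{eq:line}
S(x,y_*)\ge\kappa+t(x-x_*)^2\qquad\text{for all }x\in\R.
\end{equation}
Taking $x=0$ and using Lemma \ref{lem:Omega}(c),
\begin{equation}\label{eq:axis}
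\kappa<S(0,y_*)\le1/2-ty_*^2.
\end{equation}

It remains to bound $\kappa$. First, $\kappa\ge S(x_*,0)=tx_*^2>0$. Concavity gives $U(0,y)\le2\gamma y$, so $\kappa<2\gamma y_*-ty_*^2\le\gamma^2/t$. The maximum principle in the quadrant gives $U<(\pi-\arg\zeta)/\pi$, so $\kappa\le S(-y_*,y_*)<1/4$. These bounds imply $\kappa<1/(2+2t)$ for $t\ge1$ and $t\le1$, respectively.

Lastly, $\kappa\ge\min_xS(x,\gamma/t)$. The minimizer is negative and satisfies $2t|x|=U_x(x,\gamma/t)\le U_x(0,\gamma/t)\to0$ as $t\to\infty$. Since $U=2\gamma y+o(|\zeta|)$ near the origin, $\kappa\ge(\gamma^2-o(1))/t$. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm:main}}\label{app:upper}

It suffices to prove \eqref{eq:g}, since the standard deviation of $\widehat\Pi$ is at most $\|g_N\|_\infty/\sqrt N$. We cut off $T$ at the height of the saddle point and then restore analyticity.

\emph{Step 1: the cutoff.} Let $\chi(y)\in[0,1]$ be smooth and even, equal to $1$ for $|y|\le y_*$ and to $0$ for $|y|\ge y_*+1/L$, with $|\chi'|\le CL$. Let $H(x)\in[0,1]$ be a fixed smooth function, equal to $0$ for $x\le0$ and to $1$ for $x\ge1$. Put
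\[
F=\chi\,T(\sigma\zeta)+(1-\chi)H,\qquad\text{so that}\qquad
\bar\partial F=\{T(\sigma\zeta)-H\}\bar\partial\chi+(1-\chi)\bar\partial H.
\]
We claim that
\begin{equation}\label{eq:dbar}
\int_\C|\bar\partial F|^2N^{-2\Omega}(1+|\zeta|)^{10}\le N^{-2\kappa+o(1)}.
\end{equation}
The first term of $\bar\partial F$ is supported where $y_*\le|y|\le y_*+1/L$. There $\Omega(x,y)\ge\Omega(x,y_*)$ and $N^{y^2}\le CN^{y_*^2}$. For $x\le0$, \eqref{eq:T} and \eqref{eq:line} give
\[
|T(\sigma\zeta)-H|\,N^{-\Omega}\le CN^{-\kappa-t(x-x_*)^2}e^{C\sqrt L|x|}.
\]
For $x\ge0$, we use $\Omega(x,y_*)\ge\Omega(0,y_*)$, \eqref{eq:Phi} and \eqref{eq:axis} to get
\[
|T(\sigma\zeta)-H|\,N^{-\Omega}\le CN^{-\kappa}\{3-\Phi(\sigma x)-\psi(\sigma x)-H(x)\}.
\]
The second term is supported where $0\le x\le1$ and $|y|\ge y_*$. There
\[
\Omega\ge U(0,y)+y^2\ge U(0,y_*)+y^2\ge\kappa+y^2.
\]
All three bounds have Gaussian tails, and \eqref{eq:dbar} follows.

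\emph{Step 2: an entire approximation.} Choose a unit disc above $\Gamma$, and let $P(\zeta)$ be the average of $\log|\zeta-w|$ over $w$ in this disc. Then $P=\log(1+|\zeta|)+O(1)$. Its Laplacian is $2$ on the disc and $0$ elsewhere. So $2L\Omega-10P$ is subharmonic for $L\ge5$. H\"ormander's estimate with this weight gives $v$ with $\bar\partial v=\bar\partial F$ and
\[
\int|v|^2N^{-2\Omega}(1+|\zeta|)^6\le N^{-2\kappa+o(1)}.
\]
The function $h=F-v$ is entire. On the disc of radius $1/\{L(1+|\zeta|)\}$ about $\zeta$, the function $\Omega$ varies by $O(1/L)$. By the Cauchy--Schwarz inequality, the mean of $|v|$ over this disc is at most
\[
N^{\Omega(\zeta)-\kappa+o(1)}(1+|\zeta|)^{-2},
\]
uniformly in $\zeta$. Near $\R$, the function $v=T(\sigma\zeta)-h$ is holomorphic. Use its mean value property and the bound $\Phi(m)\ge e^{-m_-^2/2}/\{C(1+m_-)\}$ to get
\begin{equation}\label{eq:bias}
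|h(m/\sigma)-T(m)|\le N^{-\kappa+o(1)}\Phi(m),\qquad m\in\R.
\end{equation}
By \eqref{eq:T} and \eqref{eq:axis}, $|F|\le CN^{1/2-\kappa+y^2-x_-^2}/(1+y^2)$. The mean value property of $h$ and Lemma \ref{lem:Omega}(c) then give
\begin{equation}\label{eq:growth}
|h(\zeta)|\le N^{1/2-\kappa+o(1)}\,N^{y^2-x_-^2}/(1+y^2),\qquad\zeta\in\C.
\end{equation}

\emph{Step 3: inversion.} Put $k(w)=e^{w^2/2}h(w/\sigma)$ and
\[
G(z)=\frac1{2\pi}\int_\R k(u+\mathrm is)e^{-z(u+\mathrm is)}\,ds.
\]
By \eqref{eq:growth} and Cauchy's theorem, $G$ does not depend on $u\in\R$, and
\[
|G(z)|\le N^{1/2-\kappa+o(1)}e^{u_+^2/2-zu}.
\]
Letting $u\to-\infty$ shows that $G(z)=0$ for $z<0$. Taking $u=z$ shows that $|G/\phi|\le N^{1/2-\kappa+o(1)}$. By Fourier inversion, $k(m)=\int_0^\infty G(z)e^{zm}\,dz$. Hence $g_N=\re G/\phi$ satisfies
\[
\int_0^\infty g_Nf_m=\re h(m/\sigma)/\Phi(m).
\]
Together with \eqref{eq:bias}, this proves \eqref{eq:g}. \qed

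\subsection{Proof of the lower bound in Theorem \ref{thm:main}}\label{app:lower}

We construct a perturbation of the effect distribution that changes $\Pi$ but is almost invisible above the threshold. For use in Theorem \ref{thm:gwas}, we make it invisible slightly below the threshold as well.

\begin{lemma}\label{lem:pert}
For each $\varepsilon>0$ there are $\eta,M,C>0$ with the following property. For all large $N$, there are a signed measure $\Delta$ and a positive measure $\nu$, both on $[-M\sigma,\infty)$, such that
\begin{enumerate}
\item[(i)] $\nu(\{0\})\ge4$, $\ \nu(\R)\le C$, $\ |\Delta|(\R)\le N^M$ and $\int\Phi\,d|\Delta|\le C$;
\item[(ii)] $|\Delta*\phi(z)|\le CN^{-1/2}\,\nu*\phi(z)$ for all $z\ge-\sigma\eta/2$;
\item[(iii)] $\int T\,d\Delta\ge N^{-\kappa-\varepsilon}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho(\zeta)=N^{-W(\zeta)}(\zeta+\mathrm i)^{-2}$ on the closure of $\D$. On the real line, $|\rho(x)|=N^{x_-^2}/(1+x^2)$.

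\emph{Step 1: the effect on the data.} Fix $z>0$. In $\D$,
\[
|\rho(\zeta)\phi(z-\sigma\zeta)|=\phi(z)e^{z\sigma x}N^{-U}|\zeta+\mathrm i|^{-2}.
\]
Since $U\ge x_+^2$, this is $O(|\zeta|^{-2})$ at infinity. So the integral of $\rho(\zeta)\phi(z-\sigma\zeta)$ over $\R$ equals its integral over $\Gamma$. On $\Gamma$ we have $\Omega=1/2+y^2$, and therefore
\begin{equation}\label{eq:invisible}
\Big|\int_\R\rho(x)\phi(z-\sigma x)\,dx\Big|\le N^{-1/2}\int_\Gamma\phi(z-\sigma x)\,\frac{|d\zeta|}{|\zeta+\mathrm i|^2},\qquad z>0.
\end{equation}
The measure $|d\zeta|/|\zeta+\mathrm i|^2$ on $\Gamma$ is finite, because $\Gamma$ is a monotone curve.

\emph{Step 2: the effect on the target.} For small $\eta>0$, consider
\[
I=\int_\R\rho(x)\,T(\sigma(x-\eta))\,dx,\qquad \Sigma_\eta(\zeta)=W(\zeta)+(1+t)(\zeta-\eta)^2.
\]
We have $\re\Sigma_\eta''=S_{xx}\ge2t$. By the implicit function theorem, $\Sigma_\eta$ has a critical point $\zeta_\eta=x_\eta+\mathrm iy_\eta$ that tends to $\zeta_*$ as $\eta\to0$. Put $\kappa_\eta=\re\Sigma_\eta(\zeta_\eta)$. Using \eqref{eq:axis}, fix $\eta\in(0,1)$ so small that
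\[
x_\eta<0,\qquad \kappa_\eta<\kappa+\varepsilon,\qquad\kappa_\eta<S(0,y_\eta).
\]

Move the contour of $I$ to the line $y=y_\eta$, continuing to the right along $\Gamma$ if the line meets $\Gamma$. This is allowed because, by \eqref{eq:T} and Lemma \ref{lem:Omega}(c), the integrand is at most $N^{ty^2}|\zeta+\mathrm i|^{-2}$ in modulus.

On the part of the new contour with $x\ge0$, we have $\Omega-(1+t)y^2\ge S(0,y_\eta)$. On the line, this holds because $\Omega$ is nondecreasing in $x$. On $\Gamma$, it holds because $1/2-ty^2\ge1/2-ty_\eta^2$. So this part contributes $O(N^{-S(0,y_\eta)})$.

On the part with $x\le0$, convexity gives $\re\Sigma_\eta\ge\kappa_\eta+t(x-x_\eta)^2$. By \eqref{eq:T}, the points with $|x-x_\eta|>|x_\eta|/2$ contribute less than $N^{-\kappa_\eta}$ by a power of $N$. On the remaining segment, the asymptotics of $\Phi$ show that the integrand is, uniformly,
\[
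(1+o(1))\,L^{-1}a(\zeta)\,e^{-d\sqrt{2tL}\,(\zeta-\eta)}N^{-\Sigma_\eta(\zeta)},
\]
where $a$ is continuous, nonvanishing and independent of $N$. Substitute $\zeta=\zeta_\eta+s/\sqrt L$ and divide by the value at $s=0$. The result is dominated by $Ce^{-ts^2+C|s|}$. Its integral tends to
\[
\int_\R\exp\{-\Sigma_\eta''(\zeta_\eta)s^2/2-d\sqrt{2t}\,s\}\,ds,
\]
a nonzero Gaussian integral. Hence $|I|=N^{-\kappa_\eta+o(1)}$.

\emph{Step 3: the measures.} Choose $\theta$ with $e^{\mathrm i\theta}I=|I|$. Let $\Delta$ be the image of
\[
\re\{e^{\mathrm i\theta}\rho(x)\}\,1_{\{x\ge-1/\eta\}}\,dx
\]
under the map $x\mapsto\sigma(x-\eta)$. Let $\nu$ be $4\delta_0+\delta_{-\sigma\eta}$ plus the image of the measure on $\Gamma$ from Step 1 under $\zeta\mapsto\sigma(x-\eta)$. Then (i) holds with $M=2+\eta^{-2}$.

For $z\ge-\sigma\eta/2$, apply \eqref{eq:invisible} at $z'=z+\sigma\eta\ge\sigma\eta/2$. The omitted range $x<-1/\eta$ contributes at most
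\[
\pi\phi(z')e^{-z'\sigma/\eta}\le\pi N^{-1}\phi(z+\sigma\eta).
\]
This proves (ii). The same range contributes $O(N^{-2})$ to $I$, since $x^2-(x-\eta)^2\le-2$ there. As $\kappa_\eta<1/2$, this proves (iii).
\end{proof}

We now prove the lower bound. Take $\varepsilon<1/4$, so that $\kappa+\varepsilon<1/2$. Let $\Delta_\pm$ be the positive and negative parts of $\Delta$, and put
\begin{equation}\label{eq:priors}
G_\pm=\nu+\Delta_\pm/L,\qquad n_\pm=\int\Phi\,dG_\pm,\qquad\theta_\pm=\frac1{n_\pm}\int T\,dG_\pm .
\end{equation}
By (i), $2\le n_\pm\le C$. Integrating (ii) over $z>0$ gives $n_+-n_-=O(N^{-1/2}/L)$. So, by (iii),
\begin{equation}\label{eq:gap}
\theta_+-\theta_-\ge N^{-\kappa-\varepsilon}/(CL).
\end{equation}

Draw the margins independently from $\Phi\,dG_\pm/n_\pm$. Then $\Pi=\theta_\pm+O_\P(N^{-1/2})$. The overshoots are independent with density $G_\pm*\phi/n_\pm$ on $(0,\infty)$. By (ii), the ratio of the two densities is $1+O(N^{-1/2}/L)$, uniformly. Their chi-square divergence is therefore $o(1/N)$, and the laws of the two samples merge in total variation. Le Cam's argument gives a risk of order at least $N^{-\kappa-\varepsilon}/L$. Since $\varepsilon$ is arbitrary, the proof is complete. \qed

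\subsection{Proof of Theorem \ref{thm:two}}\label{app:two}

Given the signs, the overshoots follow \eqref{eq:trunc}. The estimator of Theorem \ref{thm:main} therefore gives the uniform upper bound.

\emph{Stringent thresholds.} Suppose that $c^2/L\to\infty$. Draw $m$ from the priors just constructed and set $\mu=c+m$, which is positive for large $N$. A reported score is negative with probability at most $\Phi(-c)/\Phi(-M\sigma)=o(1/N)$. Outside an event of probability $o(1)$, the experiment coincides with the one-sided experiment. So the lower bound carries over.

\emph{Lenient thresholds.} Suppose that $c^2/L\to0$. Put $\kappa_0=1/(2+2t)$, $V=T-\Phi$, and
\[
Q(\mu)=V(\mu-c)+V(-\mu-c),\qquad q(\mu)=\Phi(\mu-c)+\Phi(-\mu-c)\ge\Phi(-c)=N^{-o(1)}.
\]
Then $\E\psi(m(i))=1+Q(\mu(i))/q(\mu(i))$, and $\Pi$ has standard deviation at most $N^{-1/2}$.

Write $\widehat f(\omega)=\int f(u)e^{\mathrm i\omega u}\,du$. Transforming $V'=\phi\psi+\Phi\psi'-\phi$ gives
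\[
-\mathrm i\omega\widehat V(\omega)=e^{-\omega^2/2}\,\Phi\Big(\frac{d+\mathrm i\omega\sqrt t}{\sqrt{1+t}}\Big)
+e^{-\omega^2/(2t)-\mathrm i\omega d/\sqrt t}\,\Phi\Big(\frac{-d+\mathrm i\omega/\sqrt t}{\sqrt{1+t}}\Big)-e^{-\omega^2/2}.
\]
Let $b=-d\sqrt t/(1+t)$. As $\omega\to\infty$, each of the first two terms is asymptotic to a positive multiple of $\mathrm i\omega^{-1}e^{-\kappa_0\omega^2+\mathrm ib\omega}$. Since $\widehat Q=2\re(e^{\mathrm ic\omega}\widehat V)$, there is $C_0>0$ such that, uniformly in $c$,
\begin{equation}\label{eq:Qhat}
|\widehat Q(\omega)|\le Ce^{-\kappa_0\omega^2},\qquad
\widehat Q(\omega)=-C_0\,\omega^{-2}e^{-\kappa_0\omega^2}\{\cos((c+b)\omega)+o(1)\}.
\end{equation}

\emph{Upper bound.} Define $g_0$ by $\widehat g_0=\widehat Q\,e^{\omega^2/2}1_{\{|\omega|\le\sqrt L\}}$. Then
\[
\|g_0*\phi-Q\|_\infty\le CN^{-\kappa_0},\qquad\|g_0\|_2\le N^{1/2-\kappa_0+o(1)}.
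\]
We must replace $g_0$ by a function that vanishes on $[-c,c]$. Let $\mathcal P$ be the projection onto functions with spectrum in $[-2\sqrt L,2\sqrt L]$. On its range, the operator $f\mapsto\mathcal P(f1_{\{|\cdot|>c\}})$ is self-adjoint. By Nazarov's inequality, it is bounded below by $N^{-o(1)}$. So there is a function $g$, vanishing on $[-c,c]$, with $\mathcal Pg=g_0$ and $\|g\|_2\le N^{1/2-\kappa_0+o(1)}$. By symmetry, we may take $g$ real and even.

The spectrum of $g-g_0$ lies in $|\omega|\ge2\sqrt L$, so $\|(g-g_0)*\phi\|_\infty\le CN^{-2}\|g\|_2$. Moreover, $\E g(X(i))=(g*\phi)/q$ and $\E g(X(i))^2\le\|g\|_2^2/q$, both evaluated at $\mu(i)$. The estimator $1+N^{-1}\sum_ig(X(i))$ therefore has risk at most $N^{-\kappa_0+o(1)}$.

\emph{Lower bound.} Fix a small $\delta>0$. There is an $\omega$ between $(1+\delta)\sqrt L$ and $(1+\delta)^2\sqrt L$ with $|\cos((c+b)\omega)|\ge\delta/4$. Indeed, either the phase at the left endpoint is at most $1$ in absolute value, or the phase sweeps an interval of length at least $\delta$.

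Let $\phi_s$ be the $\mathrm N(0,s^2)$ density. Draw the $\mu(i)$ independently from the densities proportional to
\[
q(\mu)\phi_L(\mu)(1\pm\cos\omega\mu).
\]
The reported scores then have densities proportional to $1_{\{|u|>c\}}\phi_{\sqrt{1+L^2}}(u)\{1\pm e(u)\}$, where
\[
|e(u)|\le\exp\{-\omega^2L^2/(2+2L^2)\}=o(N^{-1/2}).
\]
So the laws of the two samples merge. Both normalizing constants equal $\int q\phi_L+o(N^{-1/2})$, and $\int q\phi_L\to1$. Up to $o(N^{-1/2})$, the two means of $\Pi$ therefore differ by $2+o(1)$ times
\[
\int Q(\mu)\phi_L(\mu)\cos(\omega\mu)\,d\mu=\phi_L(0)\,\E\,\widehat Q(\omega+\xi/L),\qquad\xi\sim\mathrm N(0,1).
\]
Use the second part of \eqref{eq:Qhat} when $|\xi|\le L^{1/4}$, and the first part otherwise. This shows that the last display has modulus at least $N^{-(1+\delta)^4\kappa_0+o(1)}$. For small $\delta$, this is much larger than $N^{-1/2}$. Apply Le Cam's argument and let $\delta\to0$. \qed

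\subsection{Proof of Theorem \ref{thm:gwas}}\label{app:gwas}

By Chebyshev's inequality, $\P[|\widehat S|<N/2]\le4/N$. Conditioning on $\widehat S$ and the signs, and applying Theorem \ref{thm:main}, gives the upper bound.

For the lower bound, take $\varepsilon<1/4$ and the measures $G_\pm$ of \eqref{eq:priors}. Let $N\le p^\delta$, where $\delta$ is small in terms of $\eta$ and $M$. For large $N$ we have $c/\sigma\ge(2\delta)^{-1/2}$. All limits below are uniform in such $p$.

Independently for each $i$, set $\mu(i)=c+m$ with $m$ drawn from the sub-probability measure $(N/p)G_\pm$. With the remaining probability, which exceeds $1/2$, set $\mu(i)=0$. About $4N$ or more of the locations have $\mu(i)=c$, and each of these is reported with probability at least $1/2$. So $\mu$ lies in the parameter set with probability tending to one.

Let $f_\pm$ be the two densities of $X(i)-c$. Then
\[
f_+(z)-f_-(z)=\frac N{pL}\{\Delta*\phi(z)-\Delta(\R)\phi(c+z)\},\qquad
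f_-(z)\ge\frac12\phi(c+z)+\frac Np\,\nu*\phi(z).
\]
We show that $p\int(f_+-f_-)^2/f_-\to0$. The term containing $\Delta(\R)$ contributes $O(N^{2+2M}/p)$, which vanishes if $\delta$ is small. By Lemma \ref{lem:pert}(ii), the term containing $\Delta*\phi$ contributes $O(L^{-2})$ on $z\ge-\sigma\eta/2$. For $z<-\sigma\eta/2$, we have
\[
|\Delta*\phi(z)|\le N^M\phi(z)e^{M\sigma|z|},\qquad \phi(c+z)\ge\frac\alpha p\,\phi(z)e^{c|z|},
\]
where the second inequality uses $e^{-c^2/2}\ge2\Phi(-c)$. This range contributes at most
\[
CN^{2+2M}e^{-(c-2M\sigma)\sigma\eta/2}=CN^{2+2M-\eta(c/\sigma-2M)},
\]
which also vanishes if $\delta$ is small. So the two laws of the complete data merge.

The quantities $|\widehat S|$ and $\sum_{i\in\widehat S}\psi(m(i))$ are sums of $p$ independent variables with values in $[0,1]$. All means $\mu(i)$ are nonnegative, so null locations and negative scores contribute $O(1)$ in expectation. The two sums therefore have expectations $Nn_\pm+O(1)$ and $Nn_\pm\theta_\pm+O(1)$, and variances $O(N)$. Hence $\Pi=\theta_\pm+O_\P(N^{-1/2})$. By \eqref{eq:gap} and Le Cam's argument, the risk is at least $N^{-\kappa-2\varepsilon}$ for large $N$. \qed

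\end{document}
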